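# Geometric Exploration for Blind Network Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pricing of $n$ products that share limited resources, when demand is unknown and nonparametric. The classical assumption for this problem is *regularity*: revenue is concave in the sales rates. The known $\sqrt T$-regret algorithms for several products also need strong concavity and a smooth, well-conditioned demand map. We first consider substitutable products, a class that covers unit-demand buyers with arbitrarily correlated values. For regular demand in this class, we give a polynomial-time algorithm with $\mathrm{poly}(n)\sqrt T$ regret that needs none of the additional conditions. The exponent of $T$ is optimal, and the previous bounds were $T^{1-\Theta(1/n)}$. Second, for smooth and well-conditioned demand with arbitrary cross-price effects, we remove strong concavity. Both results build on the geometric exploration that Plevrakis and Hazan introduced for online control. We maintain barycentric spanners of shrinking sets of near-optimal sales targets.

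## 1 Introduction

We study a seller who must learn to price several products while selling from a fixed stock of resources. Besbes and Zeevi [6] named this problem *blind network revenue management*. It is a bandit problem with hidden convexity: the seller chooses prices, but the objective is concave only as a function of the sales they induce.

Formally, in period $t$ the seller posts prices $q_t\in[0,1]^n$ and observes sales $y_t\in\mathbb R^n_+$ with $\|y_t\|_1\le1$. The sales are drawn afresh from a distribution that depends only on $q_t$. Their mean is $D(q_t)$, where the demand function $D$ is unknown. The seller earns $q_t\cdot y_t$ and consumes $Ay_t$ units of $m$ resources, for a known $A\in[0,1]^{m\times n}$. The initial stock is $Tb$, with $b\in(0,1]^m$. Selling ends after $T$ periods, or once some resource has less than one unit left.

Let $X$ be the convex hull of the range of $D$. For $x\in X$, let $R(x)$ be the largest expected revenue of a random price vector whose mean demand is $x$. Regret is measured against the standard fluid benchmark [12], which we assume is feasible:
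$$
\mathrm{OPT}=\max\{R(x): x\in X,\ Ax\le b\},\qquad \mathrm{Reg}_T=T\cdot\mathrm{OPT}-\sum_t q_t\cdot y_t .
$$
Demand is *regular* if randomizing the prices never helps. Equivalently, the achievable sales rates form a convex set, and the best revenue is concave on it.

For one product and unlimited stock, regularity is enough for $\sqrt T$ regret [22]. For several interacting products, it has to our knowledge remained open whether $\mathrm{poly}(n)\sqrt T$ regret is possible without a lower bound on the curvature of $R$. Our main result shows that it is. When the products are substitutes, smoothness and conditioning can be dropped too.

#### Beyond strong concavity: the challenge of flat directions

Existing $\sqrt T$-regret algorithms estimate derivatives of the demand and take local steps. Strong concavity guarantees that all near-optimal solutions lie in a small ball, where a local model is accurate. Without it, the $\epsilon$-optimal sales rates can form a set that has constant length in some directions and width $\epsilon$ in others. Stochastic bandit convex optimization [1] handles such sets, but it needs to evaluate the objective at chosen points of a known domain. Our seller does not know the domain, or which prices produce a given point of it.

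Plevrakis and Hazan [19] faced a similar gap in online control, where explore-then-commit gives $\sqrt T$ regret for strongly convex costs but $T^{2/3}$ for general convex costs. Their solution was to recompute, in every epoch, a barycentric spanner of the policies that are still near-optimal. We apply this idea to sales targets and use the spanner as a coordinate system. In these coordinates the $\epsilon$-optimal set is well rounded, so measurements of accuracy $\epsilon/\mathrm{poly}(n)$ suffice to halve $\epsilon$.

#### The importance of ill-conditioned demand

Bad conditioning is common in pricing. Sales of two nearly identical products react sharply to their price difference, while sales of an unpopular product barely react to anything. Regular value distributions also give revenue curves with kinks and linear pieces. Bounds that depend on condition numbers and curvature deteriorate in all of these cases.

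### 1.1 Statement of results

Let $b_{\min}=\min_j b_j$. Both theorems are obtained from Algorithm 1, which runs in polynomial time.

**Theorem 1 (informal).** *If demand is regular and the products are substitutes, then with high probability*
$$\mathrm{Reg}_T\le \widetilde O(1)\cdot \mathrm{poly}(n)\,\sqrt T/b_{\min}.$$
*The bound depends on $D$ only through the logarithm of its Lipschitz constant.*

**Theorem 2 (informal).** *If demand is regular, smooth and well-conditioned with parameter $\Gamma$, and a strictly feasible price vector is known, then with high probability*
$$\mathrm{Reg}_T\le \widetilde O(1)\cdot \mathrm{poly}(n,\Gamma)\,\sqrt T/b_{\min}.$$

The rate $\sqrt T$ is unavoidable even for one product with linear demand [7]. We also show that regularity and Lipschitz continuity alone allow regret $\Omega(T^{n/(n+1)})$. The polynomials in both theorems have large degree. When the stronger assumptions of [16, 17] hold, those algorithms have a much better dependence on $n$.

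### 1.2 Prior Work

**Several products:** Besbes and Zeevi [6] proved regret $\widetilde O(T^{(n+2)/(n+3)})$ for regular Lipschitz demand. Discretization bounds of this type, whose exponent tends to one with $n$, are the only ones we know for the class in Theorem 1. Chen, Jasin and Duenyas [8] approach exponent $1/2$ under high-order smoothness. Chen and Shi [9] obtain exponent $4/5$ for smooth, well-conditioned demand. Closest to our work, Miao and Wang obtain $\widetilde O(n^{3.5}\sqrt T)$ [16] and $\widetilde O(n^{3.25}\sqrt T)$ [17]. They assume a smooth, well-conditioned demand map and strongly concave revenue.

**One product:** Wang, Deng and Ye [23] give $\widetilde O(\sqrt T)$ regret with limited stock under curvature conditions. With unlimited stock, regularity alone gives $\widetilde O(\epsilon^{-2})$ query complexity [18] and $\widetilde O(\sqrt T)$ regret [22]. Without regularity the regret is $\Omega(T^{2/3})$ [13].

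**Inducing a sales target:** Optimizing over quantities, with an inner search for prices that induce them, appears in [20, 21] and [9]. Our inner search adapts the market-equilibrium algorithms of Duan and Mehlhorn [11] and of Bei, Garg and Hoefer [3]. These move the prices of the most unbalanced goods together and track a quadratic potential. We need a noisy version whose revenue loss is controlled throughout the search. Lemma 11 is a quantitative form of the known monotonicity of inverse demand for substitutes [5].

**Barycentric spanners and inexact oracles:** Barycentric spanners and the exchange algorithm that computes them are due to Awerbuch and Kleinberg [2]. Their adaptive use on shrinking near-optimal sets comes from [19]. Convex optimization with errors that decrease near the optimum is studied in [4, 15]. We use the reduction from optimization to membership of Lee, Sidford and Vempala [14] as a black box.

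### 1.3 Paper Organization

Section 2 states the assumptions. Section 3 analyzes geometric exploration, assuming a procedure that tests sales targets. Sections 4 and 5 construct that procedure in the settings of Theorems 1 and 2. Section 6 contains the lower bound.

## 2 Notation and assumptions

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B(w,\rho)$ for a closed Euclidean ball. The all-ones vector is $\mathbf 1$, and $\mathbf 1_J$ is the indicator of a set $J$. The positive and negative parts of $x$ are $x_+$ and $x_-$, so $x=x_+-x_-$. Vector inequalities are coordinatewise.

The symbol $\widetilde O$ hides polylogarithmic factors in $n,m,T$, in the parameters $\Lambda,\Gamma,Q$ below, and in inverse tolerances. "With high probability" means that the failure probability is an inverse polynomial in these quantities, of any desired constant degree. We count arithmetic operations over the reals.

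We allow regularity to hold up to a known error $\nu\ge0$. The classical case is $\nu=0$.

**Assumption 1 (regularity).** For every $x\in X$ there is a $q\in[0,1]^n$ with $\|D(q)-x\|_1\le\nu$ and $q\cdot D(q)\ge R(x)-\nu$.

Theorem 1 combines this with the next assumption.

**Assumption 2 (substitutes).**

- (a) Suppose the prices in a set $J$ are all cut by the same amount, staying in $[0,1]^n$. Then $D_i$ does not decrease for $i\in J$, $D_j$ does not increase for $j\notin J$, and $\sum_iD_i$ does not decrease.
- (b) The top price nearly shuts off demand: $\sum_{i:q_i=1}D_i(q)\le\nu$ for all $q$.
- (c) $\|D(q)-D(q')\|_1\le\Lambda\|q-q'\|_\infty$ for a known $\Lambda\ge1$.

Part (a) holds whenever each buyer takes the product with the largest value minus price, or nothing if all these differences are negative, with ties broken in a fixed order. The joint distribution of the values is arbitrary.

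One example is the multinomial logit model with a common price coefficient, which is regular [10]. It satisfies both assumptions with $\nu=1/T$, once a price range of logarithmic length is rescaled to $[0,1]$.

For a nonparametric example, let a buyer of type $\vartheta\in[0,1]$ have values $\vartheta a_i$, for unknown qualities $1\ge a_1>\dots>a_n>a_{n+1}=0$. Suppose that $\vartheta$ has a bounded density and a concave revenue curve $R_0$ in quantile space. Then $R(x)=\sum_k(a_k-a_{k+1})R_0(x_1+\dots+x_k)$, and both assumptions hold with $\nu=0$. This $R$ need not be smooth or strictly concave.

Theorem 2 replaces Assumption 2 with the following.

**Assumption 3 (conditioning).** For a known $\Gamma\ge n$, the Jacobian $\nabla D$ exists, has norm at most $\Gamma$ and is $\Gamma$-Lipschitz, and $\|D(q)-D(q')\|\ge\|q-q'\|/\Gamma$. The seller knows a price vector $\bar q$ with $AD(\bar q)\le b-\mathbf 1/\Gamma$.

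## 3 Warmup: pricing with a tester for sales targets

In this section we suppose that the seller can approximately answer the question "can I sell at rates $x$ and earn $\ell$ per period?" at a moderate cost.

Let $f:\mathbb R^n\to\mathbb R\cup\{-\infty\}$ be concave and upper semicontinuous, with maximum $f_*$ satisfying $\mathrm{OPT}\le f_*\le1$. Note that $f_*\ge0$. Think of $f$ as $R$ restricted to the feasible rates. With $d=n+1$, define
$$
H=\{(x,\ell)\in\mathbb R^d:\ell\le f(x)\},\qquad K(L)=\{(x,\ell)\in H:\ell\ge L\}.
$$
The *shortfall* of a price vector $q$ at level $\ell$ is
$$
\sigma(q,\ell)=\max\Big\{0,\ \ell-q\cdot D(q),\ \max_j\,(AD(q)-b)_j\Big\}.
$$

**Definition 3.** For $Q\ge n+3$, a *$Q$-tester* for $f$ has the following properties, each with high probability.

- **(T1)** After $\widetilde O(Q)$ preliminary periods, it provides a point $w^\circ$ with $B(w^\circ,1/Q)\subseteq K(-1)\subseteq B(w^\circ,Q)$.
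- **(T2)** For $\eta\in(0,1]$ with $\eta\ge Q\nu$, a procedure $\mathrm{Test}(x,\ell,\eta)$ posts prices and then accepts or rejects. If it rejects, then $B((x,\ell),\eta)\not\subseteq H$. If it accepts, then $(x,\ell)$ is within distance $\eta$ of $H$, and the procedure returns a $q$ with $\sigma(q,\ell)\le\eta$.
- **(T3)** A call lasts $\widetilde O(Q)/\eta^2$ periods, and the shortfalls $\sigma(q_t,\ell)$ of the prices it posts sum to $\widetilde O(Q)/\eta$.

The second half of (T3) is the demanding condition. A test may run for about $\eta^{-2}$ periods, but it may lose only about $\eta^{-1}$ in total.

### 3.1 Geometric Exploration

We use the affine form of barycentric spanners from [19].

**Definition 4.** Let $K\subseteq\mathbb R^d$ be compact with nonempty interior. Points $v_0,\dots,v_d\in K$ form an *affine $C$-barycentric spanner* of $K$, or a *$C$-spanner*, if each $w\in K$ equals $v_0+\sum_{i=1}^d\lambda_i(w)(v_i-v_0)$ with all $|\lambda_i(w)|\le C$.

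A *$\delta$-weak membership oracle* for a convex set $K$ takes a point $y$. It answers either "yes", meaning that $y$ is within distance $\delta$ of $K$, or "no", meaning that $B(y,\delta)\not\subseteq K$. Its answer is correct with probability at least $1-\delta$.

**Theorem 5 (Theorems 14 and 15 in [14]).** *There is an absolute constant $c_0\ge1$ such that the following holds. Let $K\subseteq\mathbb R^d$ be compact and convex with $B(0,1/\kappa)\subseteq K\subseteq B(0,1)$. Let $\alpha\in(0,1/2)$ and $\delta=(\alpha/(d\kappa))^{c_0}$. Given a unit vector $u$ and a $\delta$-weak membership oracle, one can compute, with probability at least $1-\alpha$, a point $y$ within distance $\alpha$ of $K$ such that $u\cdot y\ge\max_{w\in K}u\cdot w-\alpha$. The expected number of oracle calls and operations is $\mathrm{poly}(d,\log(\kappa/\alpha))$.*

Applied directly to the $\epsilon$-optimal set, this theorem could require tests whose tolerance is a high power of $\epsilon$. A spanner brings the tolerance up to $\epsilon/\mathrm{poly}(Q)$. Set
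$$
\kappa=4Q^2d^{3/2},\qquad \alpha=\frac1{100\kappa^2},\qquad \delta=\Big(\frac{\alpha}{d\kappa}\Big)^{c_0},\qquad P=\frac{2Q}{\delta}=\mathrm{poly}(Q).
$$

**Lemma 6.** *Let $L\ge-1$ and $\epsilon\in(0,1]$, with $PQ\nu\le\epsilon\le f_*-L$. Suppose a $Q^2$-spanner of $K=K(L)$ is given. For any affine function $\phi$, a procedure $\mathrm{Optimize}(\phi)$ returns, with high probability, a point $w\in K$ with*
$$\phi(w)\ge\max_K\phi-\tfrac1{10}\big(\max_K\phi-\min_K\phi\big).$$
*It makes $\widetilde O(\mathrm{poly}(n))$ tests, all with $\ell\ge L$ and $\eta=\epsilon/P$. If $\phi$ is nonconstant, at least one of them accepts.*

The algorithm runs in epochs, and epoch $r$ works with $K_r=K(L_r)$. Every call to Optimize in that epoch uses the spanner $V_r$ and $\epsilon=\epsilon_r=2^{-r}$.

> **Algorithm 1: Geometric Exploration for Pricing**
>
> Obtain $w^\circ$ from (T1). Set $L_0=-1$, $V_0=\{w^\circ,\,w^\circ+e_1/Q,\dots,w^\circ+e_d/Q\}$ and $\bar\epsilon=\max\{T^{-1/2},PQ\nu\}$.
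>
> For $r=0,1,\dots$, as long as $\epsilon_r\ge\bar\epsilon$:
>
> 1. **Refine.** Set $V=V_r$. Call $\mathrm{Optimize}(\pm\lambda_i)$ for each coefficient function $\lambda_i$ of $V$. If a call for index $i$ returns $w$ with $|\lambda_i(w)|\ge3/2$, replace $v_i$ by $w$ and repeat the calls for the new $V$.
> 2. **Eliminate.** Let $\hat w=(\hat x,\hat\ell)$ be the output of Optimize for the function $(x,\ell)\mapsto\ell$. Set $L_{r+1}=\hat\ell-\epsilon_r/2$.
> 3. **Contract.** Set $V_{r+1}=\{\hat w+(v-\hat w)/4: v\in V\}$.
>
> In all remaining periods, post the prices returned by the last accepting test.

**Theorem 7.** *Given a $Q$-tester, with high probability Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\widetilde O(\mathrm{poly}(Q))\cdot(\sqrt T+\nu T)/b_{\min}.$$

### 3.2 Proof

We start with the optimization procedure.

*Proof of Lemma 6.* Let $w_*=(x_*,f_*)$, where $x_*$ maximizes $f$. Contract $B(w^\circ,1/Q)$ towards $w_*$ with ratio $\epsilon/2$. The image lies in $H$ by convexity, and its last coordinate is at least $f_*-\frac\epsilon2(f_*+1)\ge L$. Hence $K$ contains a ball of radius $\epsilon/(2Q)$.

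Let $\lambda(w)$ be the coefficient vector of $w$ in the given spanner. The set $\lambda(K)$ lies in $[-Q^2,Q^2]^d$. It contains the simplex with vertices $0,e_1,\dots,e_d$, and therefore the ball $B(\frac1{2d}\mathbf 1,\frac1{2d})$. Define
$$
\psi(w)=\frac{\lambda(w)-\frac1{2d}\mathbf 1}{2Q^2\sqrt d},\qquad K'=\psi(K).
$$
Then $B(0,1/\kappa)\subseteq K'\subseteq B(0,1)$. The affine map $\psi$ sends a ball of radius $\epsilon/(2Q)$ into the unit ball, so it is $(2Q/\epsilon)$-Lipschitz. In particular, it maps distances of at most $\eta=\epsilon/P$ to distances of at most $\delta$.

To answer a membership query $y$, let $(x,\ell)=\psi^{-1}(y)$. If $\ell<L+\eta$, answer "no". Otherwise run $\mathrm{Test}(x,\ell,\eta)$ and answer "yes" exactly when it accepts. After a "no", some point within $\eta$ of $(x,\ell)$ is outside $K$. After a "yes", some point of $H$ is within $\eta$ of $(x,\ell)$, and it belongs to $K$ because $\ell\ge L+\eta$. This is therefore a $\delta$-weak membership oracle for $K'$.

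We may assume that $\phi$ is nonconstant. After a shift and a positive scaling, it is $y\mapsto u\cdot y$ in the new coordinates, with $\|u\|=1$. Its range on $K'$ has length at least $2/\kappa$. Run the algorithm of Theorem 5 logarithmically many times, cutting each run off at four times the bound on its expected cost. Each run succeeds with probability at least $1/2$, so with high probability one of them does.

It remains to identify a good output and move it into $K'$. Let $S(y)=(1-2\kappa\alpha)y$. For $\bar y\in K'$, convexity gives $B(S(\bar y),2\alpha)\subseteq K'$. Thus, whenever $y$ is within $\alpha$ of $K'$,
$$
B(S(y),\alpha)\subseteq K'\qquad\text{and}\qquad\|S(y)-y\|\le4\kappa\alpha. \tag{1}
$$
Query $S(y)$ for the output $y$ of each run. Since $\delta\le\alpha$, a successful run receives a "yes". Among the points $S(y)$ that receive a "yes", let $y'$ maximize the objective, and return $\psi^{-1}(S(y'))$. By (1), $S(y')\in K'$. Its objective is within $\alpha+8\kappa\alpha\le 9/(100\kappa)$ of the maximum, which is less than a tenth of the range. ∎

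From now on, we condition on the success of all tests and all calls to Optimize. The next lemma shows that each epoch supplies the coordinates that the following one needs.

**Lemma 8.** *At the start of epoch $r$, we have $L_r\ge-1$ and $\epsilon_r\le f_*-L_r\le2\epsilon_r$, and $V_r$ is a $Q^2$-spanner of $K_r$. The epoch calls Optimize $\widetilde O(d^2)$ times.*

*Proof.* For $r=0$, the first sentence follows from $f_*\in[0,1]$ and (T1). Suppose it holds for $r$.

Consider the absolute determinant of the vectors $v_i-v_0$, written in the coordinates of $V_r$. It starts at $1$, and each replacement multiplies it by at least $3/2$. By Hadamard's inequality it never exceeds $(Q^2\sqrt d)^d$. So Step 1 makes $\widetilde O(d)$ replacements and $\widetilde O(d^2)$ calls.

When Step 1 ends, let $\mu=\max_{K_r}|\lambda_i|$. The range of $\lambda_i$ has length at most $2\mu$, so one of the two calls for $i$ returned a point with $|\lambda_i|\ge0.8\mu$. Thus $0.8\mu<3/2$, and $V$ is a $2$-spanner of $K_r$.

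In Step 2 we have $0\le f_*-\hat\ell\le\epsilon_r/5$. This gives $\epsilon_r/2\le f_*-L_{r+1}\le0.7\epsilon_r$. In particular, $L_{r+1}\ge L_r$ and $K_{r+1}\subseteq K_r$.

The points $v_i'$ of $V_{r+1}$ lie in $K_r$ by convexity. Their last coordinates are at least $\hat\ell-2\epsilon_r/4=L_{r+1}$, so they lie in $K_{r+1}$. For $w\in K_{r+1}$, both $w$ and $v_0'$ are in $K_r$. Hence $w-v_0'$ has coefficients in $[-4,4]$ in the basis $v_i-v_0$. Since $v_i'-v_0'=(v_i-v_0)/4$, the set $V_{r+1}$ is a $16$-spanner, and $16\le Q^2$. ∎

*Proof of Theorem 7.* If $\bar\epsilon>1$, the claim follows from $\mathrm{Reg}_T\le T$. Otherwise, first imagine that the stock is unlimited.

For a period $t$ in epoch $r$, let $\ell$ be the level being tested and put $\Delta_t=2\epsilon_r+\sigma(q_t,\ell)$. After the last epoch, use the same formula with the last $r$ and the level of the last accepting test. In preliminary periods, put $\Delta_t=1$. Since $\ell\ge L_r\ge\mathrm{OPT}-2\epsilon_r$, every period satisfies
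$$
q_t\cdot D(q_t)\ge\mathrm{OPT}-\Delta_t,\qquad AD(q_t)\le b+\Delta_t\mathbf 1. \tag{2}
$$

By (T3), one test in epoch $r$ contributes $\widetilde O(QP^2)/\epsilon_r$ to $\sum_t\Delta_t$. An epoch makes $\widetilde O(\mathrm{poly}(n))$ tests, and $\sum_r1/\epsilon_r\le2\sqrt T$. After the last epoch, $\Delta_t\le6\bar\epsilon$ by (T2). Therefore
$$
W:=\sum_{t\le T}\Delta_t\le\widetilde O(\mathrm{poly}(Q))\cdot(\sqrt T+\nu T).
$$

By (2) and Azuma's inequality, the following hold with high probability for some $W'=W+\widetilde O(\sqrt T)$. The total revenue is at least $T\cdot\mathrm{OPT}-W'$. Also, for all $t$ and $j$, the consumption of resource $j$ in the first $t$ periods is at most $tb_j+W'$.

Now restore the stock limit. After period $t$, every resource has at least one unit left provided that $T-t\ge(W'+1)/b_{\min}$. So at most $(W'+1)/b_{\min}$ periods are lost, each worth at most $1$. ∎

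### 3.3 Polynomial running time

The sets $K_r$ are never written down. The algorithm stores a level and $O(d)$ points, solves $d\times d$ linear systems, and runs the algorithm of Theorem 5 with a cutoff. It therefore runs in polynomial time whenever the tester does. Both testers below have this property.

## 4 The case of substitutable products

We now construct a tester under Assumptions 1 and 2.

### 4.1 A concave extension of the revenue

The set $X$ may have empty interior, for example if some product never sells. We therefore allow negative targets, at a penalty. If $Ax_+\le b$, let
$$
f(x)=\max\{R(y)-\|y-x\|_1:\ y\in X,\ y\ge x\}.
$$
Set $f(x)=-\infty$ if $Ax_+\not\le b$ or if no such $y$ exists.

To obtain the corresponding set $H$, take the compact set $\mathrm{conv}\{(D(q),q\cdot D(q))\}$, add the cone generated by $(0,-1)$ and the vectors $(-e_i,-1)$, and intersect with $\{Ax_+\le b\}$. Hence $H$ is closed and convex. Clearly $\mathrm{OPT}\le f_*\le1$.

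Taking $y=D(\mathbf 1)$, for which $R(y)\ge\|y\|_1$, shows that $f(-u)\ge-\|u\|_1$ for $u\ge0$. Wherever $f$ is finite, we have $\|x_+\|_1\le1$ and $f(x)\le1-\|x_-\|_1$. Consequently,
$$
[-\tfrac1{2n},0]^n\times[-1,-\tfrac12]\ \subseteq\ K(-1)\ \subseteq\ [-2,1]^n\times[-1,1].
$$
So (T1) holds for $Q\ge4n$, with $w^\circ$ the center of the left box and no preliminary periods.

### 4.2 Measuring demand to relative accuracy

Prices that miss a target $u$ by a wide margin should be abandoned quickly. The next procedure does this.

> **Algorithm 2: $\mathrm{Probe}(q;u,c,\xi)$**
>
> For $a=1,\frac12,\frac14,\dots$: post $q$ for $\widetilde\Theta(n/(ca)^2)$ periods and let $\hat y$ be the average sales. If $a\le\xi$ or $\|\hat y-u\|\ge2a$, return $\hat y$.

**Lemma 9.** *Let $\|u\|\le1$, $c,\xi\in(0,1]$ and $E=\max\{\xi,\|D(q)-u\|\}$. With high probability, Probe lasts $\widetilde O(n/(cE)^2)$ periods and returns $\hat y$ with $\|\hat y-D(q)\|\le cE$.*

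*Proof.* By Hoeffding's inequality, with high probability every batch has error at most $ca$. Either stopping condition then implies $a\le E$, which gives the accuracy. If a batch does not stop the procedure, then $E\le3a$ for that batch. Also $E\le2$ always. So the final batch has $a\ge E/6$, and the duration is a geometric sum. ∎

### 4.3 Algorithm and main result

The test starts at the top prices and repeatedly discounts the products that are furthest below their targets. Put
$$
\xi=\frac{\eta}{20n},\qquad c=\frac1{400n^2},\qquad v(q)=q\cdot x_+-\|x_-\|_1,
$$
and abbreviate $\mathrm{Probe}(q;x_+,c,\xi)$ as $\mathrm{Probe}(q)$. The seller can compute $v$, and never posts prices with $v(q)<\ell$.

> **Algorithm 3: Descending-price $\mathrm{Test}(x,\ell,\eta)$**
>
> 1. If $Ax_+\not\le b$, or $\|x_+\|_1>1$, or $v(\mathbf 1)<\ell$, reject. Otherwise set $q=\mathbf 1$ and $I=\{i:x_i\ge2\xi\}$.
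> 2. Let $\hat y=\mathrm{Probe}(q)$. For $i\in I$ let $\hat z_i=x_i-\hat y_i$, and let $M=\max_{i\in I}\hat z_i$, or $M=0$ if $I=\emptyset$. If $M\le4\xi$, accept and return $q$.
> 3. Let $g=M/(2n)$. Choose $\theta\in[M/2,M-g]$ such that no $\hat z_i$ lies in $(\theta,\theta+g)$. Let $J=\{i\in I:\hat z_i\ge\theta+g\}$.
> 4. Let $\bar s$ be the largest $s$ with $q-s\mathbf 1_J\ge0$ and $v(q-s\mathbf 1_J)\ge\ell$. Write $\hat G(s)=\sum_{i\in J}\big(\mathrm{Probe}(q-s\mathbf 1_J)_i-\hat y_i\big)$. If $\hat G(\bar s)\le g/2$, reject.
> 5. Bisect $[0,\bar s]$, moving right when $\hat G<g/4$ and left when $\hat G>g/2$, until some $s$ gives $\hat G(s)\in[g/4,g/2]$. Replace $q$ by $q-s\mathbf 1_J$ and go to Step 2.

The threshold in Step 3 exists because $[M/2,M]$ contains $n$ disjoint open intervals of length $g$, and at most $n-1$ of the $\hat z_i$ differ from $M$.

**Theorem 10.** *Under Assumptions 1 and 2, Algorithm 3 gives a $Q$-tester with $Q=60n^{10}$. Hence, with high probability, Algorithm 1 satisfies*
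$$\mathrm{Reg}_T\le\mathrm{poly}\big(n,\log(mT\Lambda)\big)\cdot(\sqrt T+\nu T)/b_{\min}.$$

### 4.4 Proof: the key steps

We condition on the conclusion of Lemma 9 for all probes. Since $\eta>0$ and $\eta\ge Q\nu$, we have $\xi>2\nu$.

For $i\in I$, define the *deficit* $z_i(q)=x_i-D_i(q)$. Call $q$ *high* if $q_i=1$ for all $i\notin I$ and $z_i(q)\ge\xi$ for all $i\in I$. The starting point $\mathbf 1$ is high, by Assumption 2(b).

#### High prices certify rejection

The first step shows that the search cannot pass below a solution while all deficits stay positive.

**Lemma 11.** *If $f(x)>\ell+2\nu$, then every high $q$ has positive coordinates and satisfies $v(q)>\ell$.*

*Proof.* Let $y\ge x_+$ attain the maximum that defines $f(x)$, and let $q^*$ be the prices that Assumption 1 provides for $y$. Then $q^*\cdot y\ge R(y)-2\nu$, so
$$
v(q^*)\ge q^*\cdot y-\|y-x_+\|_1-\|x_-\|_1\ge f(x)-2\nu>\ell .
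$$

Let $U=\{i:q_i\le q_i^*\}$. Move from $q^*$ to $q$ one coordinate at a time, and apply Assumption 2(a) to each move. Lowering a price in $U$ does not decrease total demand and does not increase demand outside $U$. Raising a price outside $U$ does not decrease any demand in $U$. In both cases the total demand of $U$ does not decrease. Hence
$$
\sum_{i\in U}D_i(q)\ge\sum_{i\in U}D_i(q^*)\ge\sum_{i\in U}(x_+)_i-\nu .
$$
By Assumption 2(b), the products outside $I$ contribute at most $\nu$ to the left side. Thus $\sum_{i\in U\cap I}z_i(q)\le2\nu<\xi$, which forces $U\cap I=\emptyset$.

So $q_i>q_i^*\ge0$ on $I$, and $q_i=1\ge q_i^*$ outside $I$. Since $v$ is nondecreasing, $v(q)\ge v(q^*)>\ell$. ∎

#### Progress does not depend on conditioning

The second step measures progress by $\Phi(q)=\sum_{i\in I}z_i(q)^2$. The size of a discount may vary enormously between rounds, but the bisection controls the amount of demand that it moves.

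**Lemma 12.** *Suppose Step 2 is entered with a high $q$.*

- *(a) If the test accepts, then $\|D(q)-x_+\|_\infty\le5\xi$.*
- *(b) Otherwise, whenever $\hat G(s)\le g/2$ is observed, the vector $q-s\mathbf 1_J$ is high.*
- *(c) Step 5 uses $O(\log(n\Lambda/\xi))$ probes and multiplies $\Phi$ by at most $1-1/(64n^3)$.*

*Proof.* Let $Z=\max\{2\xi,\max_{i\in I}z_i(q)\}$. For $i\notin I$, both $(x_+)_i$ and $D_i(q)$ lie in $[0,2\xi]$. So $\|D(q)-x_+\|_\infty\le Z$, and Lemma 9 gives
$$\|\hat y-D(q)\|_1\le cnZ=\frac{Z}{400n}.$$
It follows that $Z\le\max\{2\xi,M+Z/400\}$. If $M\le4\xi$, then $Z\le5\xi$, which proves (a).

Otherwise $Z\le2M=4ng$, so the error of $\hat y$ is at most $g/100$ in $\ell_1$. Therefore
$$
z_i(q)\ge\theta+0.99g\quad(i\in J),\qquad z_j(q)\le\theta+0.01g\quad(j\in I\setminus J). \tag{3}
$$

Let $h_i=|D_i(q-s\mathbf 1_J)-D_i(q)|$ and $G=G(s)=\sum_{i\in J}h_i$. By Assumption 2(a), demand rises by $h_i$ on $J$ and falls by $h_j$ outside $J$, and $\sum_{j\notin J}h_j\le G$. The distance from $D(q-s\mathbf 1_J)$ to $x_+$ is thus at most $\sqrt nZ+2G$. The probe at that point has $\ell_1$ error at most $g/100+G/200$, and so $|\hat G-G|\le(g+G)/50$. This gives four implications:
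$$
\begin{aligned}
\hat G\ge g/4&\ \Rightarrow\ G\ge0.2g, &\qquad \hat G<g/4&\ \Rightarrow\ G\le0.3g,\\
\hat G\le g/2&\ \Rightarrow\ G\le0.6g, &\qquad \hat G>g/2&\ \Rightarrow\ G\ge0.4g.
\end{aligned}
$$

For (b), we have $G\le0.6g$. By (3), the new deficits on $J$ are at least $\theta\ge M/2>\xi$. The other deficits do not decrease, and the prices outside $I$ are unchanged.

For (c), the left end of the bisection interval always has $G\le0.3g$, and the right end has $G\ge0.4g$. By Assumption 2(c), the interval has length at least $g/(10\Lambda)$. It starts with length at most $1$, and $g>2\xi/n$, which bounds the number of probes.

The chosen $s$ has $G\in[0.2g,0.6g]$. Using (3), the change in $\Phi$ is
$$
-2\sum_{i\in J}z_ih_i+2\sum_{j\in I\setminus J}z_jh_j+\sum_{i\in I}h_i^2\ \le\ -2G(0.98g-G)\ \le\ -\frac{g^2}4 .
$$
Since $\Phi(q)\le nZ^2\le16n^3g^2$, part (c) follows. ∎

*Proof of Theorem 10.* Property (T1) was shown in Section 4.1. By Lemma 12(b), every iterate is high.

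Suppose the test rejects. If $Ax_+\not\le b$ or $\|x_+\|_1>1$, then $f(x)=-\infty$. In the other cases, the test has found a high vector that has a zero coordinate or satisfies $v\le\ell$. This vector is $\mathbf 1$ in Step 1, and $q-\bar s\mathbf 1_J$ in Step 4. Lemma 11 gives $f(x)\le\ell+2\nu<\ell+\eta$. In every case, $(x,\ell+\eta)\notin H$.

Every posted $q$ satisfies $q\cdot x_+\ge v(q)\ge\ell$, and $Ax_+\le b$. Hence
$$
\sigma(q,\ell)\le\|D(q)-x_+\|_1. \tag{4}
$$

Suppose the test accepts. By (4) and Lemma 12(a), $\sigma(q,\ell)\le5n\xi\le\eta$. Moreover, $y=D(q)$ is admissible in the definition of $f(x-5\xi\mathbf 1)$, which gives
$$
f(x-5\xi\mathbf 1)\ge(q\cdot x_+-5n\xi)-(\|x_-\|_1+10n\xi)\ge\ell-15n\xi .
$$
So $(x,\ell)$ is within $20n\xi=\eta$ of $H$. This proves (T2).

If $I=\emptyset$, the test ends after at most one probe. Otherwise $\Phi$ starts at most $1$ and stays at least $\xi^2$. By Lemma 12(c), the test makes $\widetilde O(n^3)$ probes. By Lemma 9, a probe lasts $\widetilde O(n^5/E^2)$ periods, where $E\ge\xi$. By (4), each of those periods has shortfall at most $\sqrt nE$. The test therefore lasts $\widetilde O(n^8/\xi^2)$ periods and has total shortfall $\widetilde O(n^{8.5}/\xi)$. Substituting $\xi=\eta/(20n)$ gives (T3), and Theorem 7 completes the proof. ∎

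## 5 The case of well-conditioned demand

Here the products may be complements, and we replace the descending prices with damped Gauss–Newton steps. The Jacobian is needed only to an accuracy that is independent of $\eta$, so estimating it is cheap.

Suppose that Assumption 1 holds with $\nu=0$, together with Assumption 3. Then $D$ is a bijection from $[0,1]^n$ onto the convex set $X$. Its inverse $p$ is $\Gamma$-Lipschitz, and $R(x)=p(x)\cdot x$. Let $f=R$ on $X\cap\{Ax\le b\}$ and $f=-\infty$ elsewhere. Put $\xi=\eta/(12\Gamma^2)$ and $\tau=1/(200\Gamma^3)$.

> **Algorithm 4: Gauss–Newton $\mathrm{Test}(x,\ell,\eta)$**
>
> 1. If $Ax\not\le b$, or $\|x\|_1>1$, or $\mathbf 1\cdot x<\ell$, reject. Otherwise set $q=\mathbf 1$.
> 2. Let $\hat y=\mathrm{Probe}(q;x,\frac1{100},\xi)$ and $\rho=\max\{\xi,\|x-\hat y\|\}$. If $q\cdot x+2\Gamma\rho<\ell$, reject. Otherwise, if $\rho=\xi$, accept and return $q$.
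> 3. Estimate a matrix $N$ with $\|N-\nabla D(q)\|\le1/(100\Gamma)$.
> 4. Minimize $\|N(q'-q)-\tau(x-\hat y)\|$ over $q'\in[0,1]^n\cap B(q,2\Gamma\tau\rho)$, to additive accuracy $\tau\rho/50$. If the value found exceeds $\tau\rho/10$, reject. Otherwise replace $q$ by $q'$ and go to Step 2.

Step 3 uses one-sided differences of length $1/(100\Gamma^3)$, directed so as to stay in the price box. Their bias is at most $1/(200\Gamma)$ in spectral norm. With high probability, $\widetilde O(\mathrm{poly}(\Gamma))$ periods make the sampling error equally small.

**Theorem 13.** *Under Assumption 1 with $\nu=0$ and Assumption 3, Algorithm 4 gives a $\mathrm{poly}(\Gamma)$-tester. Hence, with high probability, Algorithm 1 satisfies $\mathrm{Reg}_T\le\widetilde O(\mathrm{poly}(\Gamma))\sqrt T/b_{\min}$.*

*Proof.* **Initialization.** Let $s=1/(4\Gamma^3)$, $q^\circ=(1-2s)\bar q+s\mathbf 1$ and $x^\circ=D(q^\circ)$. The ball $B(q^\circ,s)$ lies in the price box. If $\|x-x^\circ\|<s/(2\Gamma)$, then $\|D(q)-x\|$ is smaller at the center of this ball than anywhere on its boundary. It therefore has an interior minimizer, where $D(q)=x$ because the Jacobian is invertible. So $X$ contains $B(x^\circ,s/(2\Gamma))$.

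Every point of this last ball is within $\ell_1$ distance $n\Gamma s+\sqrt n\,s/(2\Gamma)\le1/\Gamma$ of $D(\bar q)$. It therefore satisfies $Ax\le b$ and $f(x)\ge0$. Estimate $x^\circ$ to accuracy $s/(4\Gamma)$, obtaining $\hat x^\circ$. Then $w^\circ=(\hat x^\circ,-\frac12)$ satisfies (T1) for $Q=\mathrm{poly}(\Gamma)$.

**One round.** Let $e=\|x-D(q)\|$. Lemma 9 gives $\max\{\xi,e\}\le2\rho$ and $\|\hat y-D(q)\|\le\rho/50$. Also $\rho\le2$. For every $q'$ allowed in Step 4,
$$
\|D(q')-D(q)-N(q'-q)\|\le\frac{\tau\rho}{50}+2\Gamma^3\tau^2\rho^2\le\frac{\tau\rho}{25}.
$$
Put $x_\tau=(1-\tau)D(q)+\tau x$. The objective in Step 4 is then within $0.06\tau\rho$ of $\|D(q')-x_\tau\|$.

If Step 4 is reached, then $\rho=\|x-\hat y\|\le e+\rho/50$, so $\rho\le2e$. If it does not reject, then $\|D(q')-x_\tau\|\le0.16\tau\rho\le0.32\tau e$. The new residual $e'=\|x-D(q')\|$ thus satisfies
$$
e/2\le e'\le(1-\tau/2)e. \tag{5}
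$$
Once $e\le\xi/2$, Step 2 ends the test. So there are $\widetilde O(\Gamma^3)$ rounds.

**Rejection.** Suppose $(x,\ell)\in H$. Step 1 does not reject, since $x\in X$ is feasible and $\ell\le p(x)\cdot x\le\mathbf 1\cdot x$. Step 2 does not reject, since $p(x)\cdot x\le q\cdot x+\Gamma e$. In Step 4, we have $x_\tau\in X$ by convexity. The point $p(x_\tau)$ is allowed and has objective at most $0.06\tau\rho$, so this step does not reject either.

**Acceptance.** At acceptance, $e\le2\xi$ and $q\cdot x\ge\ell-2\Gamma\xi$. Thus $q\cdot D(q)\ge\ell-4\Gamma\xi$ and $AD(q)\le b+2\Gamma\xi\mathbf 1$, which give $\sigma(q,\ell)\le\eta$.

Let $\mu=2\Gamma^2\xi$ and $x'=(1-\mu)D(q)+\mu D(\bar q)$. Then $Ax'\le b$ and $\|x'-x\|\le2\xi+2\mu$. By concavity, $R(x')\ge\ell-4\Gamma\xi-\mu$. So $(x,\ell)$ is within $12\Gamma^2\xi=\eta$ of $H$, which completes (T2).

**Cost.** By Step 1, the first probed vector has shortfall at most $\sqrt n\,e$. Each later one satisfies $q'\cdot x\ge\ell-3\Gamma\rho$, and (5) gives $\rho\le4e'$. Hence $\sigma(q',\ell)\le13\Gamma e'$. By Lemma 9, each probe lasts $\widetilde O(n/\xi^2)$ periods and has total shortfall $\widetilde O(n\Gamma/\xi)$. Step 3 adds $\widetilde O(\mathrm{poly}(\Gamma))$ periods per round, each with shortfall at most $1$. This proves (T3). ∎

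## 6 Extensions and limits

**Hölder demand:** Assumption 2(c) is used quantitatively only to end the bisection. If instead $\|D(q)-D(q')\|_1\le\Lambda\|q-q'\|_\infty^\gamma$ for a constant $\gamma\in(0,1]$, the interval in Lemma 12 has length at least $(g/(10\Lambda))^{1/\gamma}$. The number of probes grows by a factor $1/\gamma$, and Theorem 10 still holds.

**Regularity without further structure:** Some condition that helps the seller locate prices, such as substitutability or conditioning, is necessary.

**Proposition 14.** *For every algorithm there is an instance that satisfies Assumptions 1, 2(b) and 2(c), with $\nu=0$, $\Lambda=1$ and $b=\mathbf 1$, on which $\mathrm{Reg}_T\ge T^{n/(n+1)}/32$ with probability at least $7/8$.*

*Proof.* Let $k=\lceil T^{1/(n+1)}\rceil$ and $h=1/(8k)$. Split $[\frac12,\frac34]^n$ into $k^n$ cubes of side $2h$, and let $q^\circ$ be the center of a uniformly random one. Only product 1 sells, and a unit of it is bought with probability $D_1(q)=(h-\|q-q^\circ\|_\infty)_+$.

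The achievable rates are $se_1$ for $s\in[0,h]$. The best revenue at rate $se_1$ is $s(q_1^\circ+h-s)$, which is concave. So the stated assumptions hold, and $\mathrm{OPT}\ge h/2$.

Until the first sale, the algorithm posts the prices that it would post on all-zero feedback, and these are independent of $q^\circ$. The probability of any sale is therefore at most $Th/k^n\le1/8$. Some fixed $q^\circ$ satisfies the same bound. Without a sale, the regret is at least $Th/2\ge T^{n/(n+1)}/32$. ∎

## 7 Summary and open questions

We showed that blind network revenue management admits $\mathrm{poly}(n)\sqrt T$ regret in polynomial time without strong concavity. For substitutes, smoothness and conditioning are unnecessary as well. Adaptively recomputed spanners keep the required measurement accuracy proportional to the current optimality gap, and a descending-price search provides that accuracy at low cost.

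Three questions remain. First, what is the right dependence on $n$? Our reduction keeps only one bit from each test and discards the prices it found, so there should be considerable room. Second, does Theorem 1 hold if Assumption 2(a) is imposed only for single products? Lemma 11 survives this change, but the joint discounts in Lemma 12 do not. Third, is $\mathrm{poly}(n)\sqrt T$ regret possible, without conditioning, for all regular demand generated by quasilinear buyers, including buyers who treat products as complements?

## References

1. A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*, 2013.
2. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.
3. X. Bei, J. Garg, M. Hoefer. Ascending-price algorithms for unknown markets. *ACM Transactions on Algorithms*, 2019.
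4. A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.
5. S. Berry, A. Gandhi, P. Haile. Connected substitutes and invertibility of demand. *Econometrica*, 2013.
6. O. Besbes, A. Zeevi. Blind network revenue management. *Operations Research*, 2012.
7. J. Broder, P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.
8. Q. Chen, S. Jasin, I. Duenyas. Nonparametric self-adjusting control for joint learning and optimization of multiproduct pricing with finite resource capacity. *Mathematics of Operations Research*, 2019.
9. Y. Chen, C. Shi. Network revenue management with online inverse batch gradient descent method. *Production and Operations Management*, 2023.
10. L. Dong, P. Kouvelis, Z. Tian. Dynamic pricing and inventory control of substitute products. *Manufacturing & Service Operations Management*, 2009.
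11. R. Duan, K. Mehlhorn. A combinatorial polynomial algorithm for the linear Arrow–Debreu market. *Information and Computation*, 2015.
12. G. Gallego, G. van Ryzin. A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research*, 1997.
13. R. Kleinberg, T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. *FOCS*, 2003.
14. Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018. Theorem numbers refer to arXiv:1706.07357.
15. O. Mangoubi, N. Vishnoi. Convex optimization with unbounded nonconvex oracles using simulated annealing. *COLT*, 2018.
16. S. Miao, Y. Wang. Network revenue management with nonparametric demand learning: $\sqrt T$-regret and polynomial dimension dependency. Preprint, 2021.
17. S. Miao, Y. Wang. Demand balancing in primal-dual optimization for blind network revenue management. Preprint, 2024.
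18. R. Paes Leme, B. Sivan, Y. Teng, P. Worah. Pricing query complexity of revenue maximization. *SODA*, 2023.
19. O. Plevrakis, E. Hazan. Geometric exploration for online control. *NeurIPS*, 2020.
20. A. Roth, J. Ullman, Z. S. Wu. Watch and learn: optimizing from revealed preferences feedback. *STOC*, 2016.
21. A. Roth, A. Slivkins, J. Ullman, Z. S. Wu. Multidimensional dynamic pricing for welfare maximization. *EC*, 2017.
22. S. Singla, Y. Wang. Bandit sequential posted pricing via half-concavity. *EC*, 2024.
23. Z. Wang, S. Deng, Y. Ye. Close the gaps: a learning-while-doing algorithm for single-product revenue management problems. *Operations Research*, 2014.
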